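# On the cost of integer allocation in Fabian's design for stochastic approximation

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Fabian (1968) estimates a derivative from noisy symmetric differences at $m$ step lengths in $(0,1]$, by a formula exact for polynomials of degree $2m$. He finds the step lengths, and the proportions $p_1,\dots,p_m$ of observations, which minimize the variance. Since $p_j$ is of order $j^{-2}$, these proportions are hard to realize with whole numbers.

We ask how many observations $N_m(\Lambda)$ are needed to match the variance that his design would give with $\Lambda$ divisible observations, when the step lengths may be chosen anew. The errors are uncorrelated with equal variance, and the variance is the only criterion. Uniformly in $m\ge1$ and $\Lambda\ge1$, the answer is

$$N_m(\Lambda)=\Lambda+\sum_{j=1}^m\psi(\Lambda p_j)+O(\log^2(m+2)),\qquad \psi(a)=\min_{n=1,2,\dots}\Big[n-a-a\log\frac na\Big].\tag{1.1}$$

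This is proved in Theorem 5.1. For example, if $\Lambda\to\infty$ and $\Lambda=o(m^2)$, then $N_m(\Lambda)=\Lambda+m-(1.79\ldots+o(1))\Lambda^{1/2}$. No rounding at Fabian's own step lengths achieves this. When $\Lambda/m^2\to\infty$ and $\Lambda/m^3\to0$, every such rounding wastes asymptotically at least twice as many observations as necessary.

In Section 4 we show that any prescribed positive allocation has exactly one best system of step lengths, and we characterize it. This includes the equal allocation about which Fabian asked.

**2. Introduction.** We write F for Fabian (1968). Put $d=2m-1$. An *observation* at $x\in[0,1]$ is a noisy value of $f(X+cxe)-f(X-cxe)$, where $X$ is the current approximation, $e$ is a coordinate vector and $c$ is a scale factor. One step of the procedure of Fabian (1967) estimates the partial derivative by a linear combination of such observations, divided by $2c$.

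DEFINITION 2.1. A *formula* with $N$ observations consists of points $x_1,\dots,x_N\in[0,1]$, not necessarily distinct, and numbers $h_1,\dots,h_N$ such that

$$\textstyle\sum_i h_iP(x_i)=P'(0)\quad\text{for all odd polynomials $P$ of degree at most $d$.}\tag{2.1.1}$$

Its *precision* is $d^2/\sum h_i^2$. The least $N$ for which some formula has precision at least $\Lambda$ is denoted by $N_m(\Lambda)$.

Let $\mathcal U$ be the set of vectors $u$ with $0<u_1<\dots<u_m\le1$. On these $m$ points the only solution of (2.1.1) is

$$w_j(u)=u_j^{-1}\prod_{i\ne j}(1-u_j^2/u_i^2)^{-1},\tag{2.2}$$

which is $2v_j$ in F. Taking $n_j$ observations at $u_j$, each with coefficient $w_j/n_j$, makes $\sum h_i^2$ equal to

$$V(u,n)=\textstyle\sum_j w_j(u)^2/n_j .$$

For integers $j$ let $\varphi_j=(2j-1)\pi/(2d)$, $s_j=\sin\varphi_j$ and $c_j=\cos\varphi_j$. Let $\epsilon_j=1$ for $j<m$ and $\epsilon_m=\frac12$. Theorem 5.1 of F, which rests on Kiefer and Wolfowitz (1959), states that the minimum of $V(u,\xi)$ over $u\in\mathcal U$ and probability vectors $\xi$ is $d^2$. It is attained at $u=s=[s_1,\dots,s_m]$ and $\xi=p$, where

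$$p_j=2\epsilon_j/(d^2s_j^2),\qquad |w_j(s)|=d\,p_j.\tag{2.3}$$

Thus $\Lambda$ divisible observations give precision $\Lambda$.

Fabian (1969) used this design with increasing $m$, which is one reason for wanting results uniform in $m$. Erickson, Fabian and Mařík (1995) included the bias in the criterion, and Dette, Melas and Pepelyshev (2010) treated the slope at other points. Both papers concern divisible observations.

The usual passage to integers keeps the points and rounds the weights; see Pukelsheim and Rieder (1992) and Imhof, López-Fidalgo and Wong (2001). The standard bounds are $\Lambda\le N_m(\Lambda)\le\Lambda+m$. They do not say how much of the rounding loss is unavoidable, and we know of no earlier determination of it for this problem.

At the points $s$, an allocation $\xi$ has efficiency $1/\sum p_j^2/\xi_j$, so the loss is a chi-square distance. We shall see that no choice of points gives efficiency above $\prod(\xi_j/p_j)^{p_j}$, and that this bound can be nearly attained when $\xi_j/p_j$ varies slowly. The loss then becomes a relative entropy.

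The appearance of a geometric mean, and the use of a conjugate function to displace the points, are suggested by Szegő's extremal theorem and the Bernstein–Szegő polynomials (Szegő (1975)). Logarithmic variables and the inequality of the means are used as in geometric programming (Duffin, Peterson and Zener (1967)). Lemma 3.1 is an integer counterpart of the support reduction of de la Garza (1954). The rounding rule which emerges is known in apportionment theory (Theil and Schrage (1977)).

Throughout, $C$ denotes positive absolute constants, not always the same, and $\langle y\rangle=\sum_{j=1}^m p_jy_j$. We shall often use the elementary relations

$$C^{-1}j^{-2}\le p_j\le Cj^{-2},\qquad p_1\ge 8/\pi^2,\qquad s_j/s_i\le(2j-1)/(2i-1)\quad(1\le i\le j\le m).\tag{2.4}$$

**3. Preliminary lemmas.**

LEMMA 3.1. *If a formula with $N$ observations has precision at least $\Lambda$, then $V(u,n)\le d^2/\Lambda$ for some $u\in\mathcal U$ and some positive integers $n_j$ with $\sum n_j\le N$.*

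PROOF. By compactness, some formula with $N$ observations minimizes $\sum h_i^2$. Discard its terms with $h_i=0$; these include all terms with $x_i=0$. At least $m$ distinct points remain. Otherwise $P(x)=x\prod(x^2-x_i^2)$, with the product over the distinct points, would violate (2.1.1).

Hence the constraints have rank $m$ in the variables $h_i$. Lagrange's rule gives an odd polynomial $P\neq0$ of degree at most $d$ such that $h_i=P(x_i)$, and $h_iP'(x_i)=0$ whenever $x_i<1$. But $P'$ has at most $m-1$ positive zeros. So there are exactly $m$ distinct points, and coincident points have equal coefficients. ∎

LEMMA 3.2. *Each $\log|w_j|$ is a convex function of $t=[\log u_1,\dots,\log u_m]$, and $\log|w_1|$ is strictly convex on $t_m=0$. For all $u\in\mathcal U$,*

$$\textstyle\prod_j|w_j(u)|^{p_j}\ge\prod_j(dp_j)^{p_j}.\tag{3.2.1}$$

*If $T$ is the Jacobian matrix of $t\mapsto[\log|w_j|]$ at $u=s$, then $\langle T\tau\rangle=0$ whenever $\tau_m=0$.*

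PROOF. By (2.2),

$$\log|w_j|=-t_j+\sum_{i\ne j}\omega(t_j-t_i),\qquad \omega(y)=-\log|1-e^{2y}|,\qquad\omega''(y)=\sinh^{-2}y.\tag{3.2.2}$$

This proves the convexity assertions.

Since $\min_\xi V(u,\xi)=(\sum|w_j|)^2$, the theorem of F shows that $u=s$ minimizes $\log\sum|w_j|$ on the convex set $t_1<\dots<t_m\le0$. By (2.3), the convex function $\sum p_j\log|w_j|$ has the same gradient there. It is therefore also minimized at $u=s$, and its derivatives with respect to $t_1,\dots,t_{m-1}$ vanish there. ∎

LEMMA 3.3. *Let $b(\varphi)=\sum b_l\sin l\varphi$ and $g(\varphi)=\sum b_l\cos l\varphi$, with sums over $l=1,3,\dots,d$. Let $\tau_j=c_jg(\varphi_j)/d$. Then*

$$(T\tau)_j=s_jb(\varphi_j)-\tau_j+s_jg'(\varphi_j)/d.\tag{3.3.1}$$

PROOF. For $u\in\mathcal U$ with $u_m=1$, write $u_j=\sin\alpha_j$, $0<\alpha_j\le\pi/2$, and put

$$R(\varphi)=\cos\varphi\prod_{i<m}(1-u_i^{-2}\sin^2\varphi).$$

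By (2.2), $|w_j|=2\epsilon_j/(u_j^2|R'(\alpha_j)|)$.

It suffices to treat $b=\sin l\varphi$. Consider

$$R_\lambda(\varphi)=\cos d\varphi+\lambda\sin\varphi\,\sin(d-l)\varphi .$$

This is a combination of $\cos\varphi,\cos3\varphi,\dots,\cos d\varphi$, and it equals 1 at 0. For small $\lambda$ it has simple zeros $\alpha_j(\lambda)$ near $\varphi_j$, so it is the function $R$ of some $u(\lambda)\in\mathcal U$.

Because $\cos d\varphi_j=0$, we have $\alpha_j'(0)=s_j\cos(l\varphi_j)/d$. Hence $\log u_j(\lambda)$ has derivative $\tau_j$ at 0. Since also $R_0''(\varphi_j)=0$, the derivative of $\log|w_j|$ is

$$-2\tau_j+d^{-1}[c_j\cos l\varphi_j+(d-l)s_j\sin l\varphi_j],$$

which is (3.3.1). ∎

The next lemma says that, by moving the points, we can multiply the $|w_j|$ by nearly any slowly varying factors whose geometric mean is 1. For $\gamma\in R^m$ put $\beta_j=\gamma_j/(ds_j)$. Extend $\beta$ to a sequence of period $2d$ by the reflections $\beta_{1-j}=-\beta_j$ and $\beta_{2m-j}=\beta_j$. Define

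$$\eta(\gamma)^2=\sum_{j=1}^{m-1}(\gamma_{j+1}-\gamma_j)^2,\qquad Q(\gamma)=\sum_{k=1}^dk^{-2}\sum_{j=1}^{2d}(\beta_{j+k}-\beta_j)^2 .$$

LEMMA 3.4. *There is an absolute constant $\eta_0>0$ with the following property. If $m\ge2$, $\gamma_1=0$ and $\eta(\gamma)\le\eta_0$, then for some $u\in\mathcal U$*

$$|w_j(u)|=dp_j\exp(\gamma_j-\langle\gamma\rangle+z_j),$$

*where $|z_j|\le1$, $0\le\langle z\rangle\le CQ(\gamma)$ and $\langle z^2\rangle\le CQ(\gamma)$.*

PROOF. The functions $b$ of Lemma 3.3 are the odd polynomials in $\sin\varphi$ of degree at most $d$. Choose the one with $b(\varphi_j)=d\beta_j$, and take the corresponding $g$ and $\tau$. In this proof $t_j=\log s_j$. For $1\le j\le m$ put

$$r_j=\tau_1-\tau_j+\frac{s_jg'(\varphi_j)}d,\qquad q_j=\sum_{i\le m,\ i\ne j}\frac{(\tau_i-\tau_j)^2}{\sinh^2(t_i-t_j)}.$$

First we show that

$$|\tau_j|+|r_j|+q_j^{1/2}\le C\eta,\qquad\eta=\eta(\gamma).\tag{3.4.1}$$

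Let $G=\sum_{l=0}^{m-1}G_l\cos2l\varphi$ satisfy $G(\varphi_j)=\gamma_j$ for $1\le j\le m$, and let $\tilde G=-\sum G_l\sin2l\varphi$. The discrete Parseval identity gives

$$\sum_{j=1}^d[\tilde G(\varphi_{j+1})-\tilde G(\varphi_j)]^2=2d\sum_lG_l^2\sin^2\frac{l\pi}d=\sum_{j=1}^d[G(\varphi_{j+1})-G(\varphi_j)]^2=2\eta^2.\tag{3.4.2}$$

Thus $\sum l^2G_l^2\le d\eta^2/4$, and Schwarz's inequality bounds $|G'|$ and $|\tilde G'|$ by $d\eta$. As $G(\varphi_1)=0$, it follows that $|G(0)|\le C\eta$.

We have

$$b(\varphi)\sin\varphi=G(\varphi)-G(0)\cos\varphi\cos d\varphi,$$

since both sides are polynomials of degree at most $m$ in $\sin^2\varphi$ and agree at $0,\varphi_1,\dots,\varphi_m$. None of $(g+\mathrm ib)\sin\varphi$, $\tilde G+\mathrm iG$ and $e^{\mathrm id\varphi}\cos\varphi$ has negative frequencies. A trigonometric polynomial of this kind is determined by its imaginary part up to a real constant. Comparing values at 0, we obtain

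$$H(\varphi):=g(\varphi)\sin\varphi=\tilde G(\varphi)+G(0)\cos\varphi\sin d\varphi.\tag{3.4.3}$$

Hence $|H'|\le Cd\eta$. Since $H(0)=0$, also $|g|\le Cd\eta$ on $[0,\pi/2]$. With $g'\sin\varphi=H'-g\cos\varphi$, this bounds $\tau_j$ and $r_j$.

Write $H_j=H(\varphi_j)$. Using $d\tau_j=H_jc_j/s_j$ and

$$\sinh(t_i-t_j)=\frac{s_i^2-s_j^2}{2s_is_j}=\frac{\sin(\varphi_i-\varphi_j)\sin(\varphi_i+\varphi_j)}{2s_is_j},\tag{3.4.4}$$

we get

$$\frac{d(\tau_i-\tau_j)}{\sinh(t_i-t_j)}=\frac{H_i-H_j}{\sin(\varphi_i-\varphi_j)}-\frac{H_i+H_j}{\sin(\varphi_i+\varphi_j)} .$$

The function $H$ is odd and has period $\pi$, so

$$q_j\le C\sum_{0<|k|<m}k^{-2}(H_{j+k}-H_j)^2.$$

The last term of (3.4.3) is bounded by $C\eta$, so it contributes at most $C\eta^2$ to this sum. The same holds for $\tilde G$, by (3.4.2) and Hardy's inequality $\sum_k k^{-2}(y_1+\dots+y_k)^2\le4\sum y_k^2$. This proves (3.4.1).

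Next we show that

$$\langle q\rangle+\langle r^2\rangle\le CQ,\qquad Q=Q(\gamma).\tag{3.4.5}$$

Parseval's identity on $\varphi_1,\dots,\varphi_{2d}$ gives

$$d^2\sum_{j=1}^{2d}(\beta_{j+k}-\beta_j)^2\ \ge\ 4d\sum_lb_l^2\sin^2\frac{lk\pi}{2d}\ \ge\ \sum_{j=1}^{2d}[g(\varphi_{j+k})-g(\varphi_j)]^2.\tag{3.4.6}$$

Only the frequency $l=d$ prevents equality here. Put $X(\alpha,\varphi)=[g(\alpha)-g(\varphi)]\cot\frac12(\alpha-\varphi)$. The addition formulas and $g(\pi-\varphi)=-g(\varphi)$ yield

$$2d\,\frac{\tau_i-\tau_j}{s_i-s_j}=X(\varphi_i,\varphi_j)+X(\pi-\varphi_i,\varphi_j).$$

By (2.3), (3.4.4) and (3.4.6),

$$\langle q\rangle\le\frac8{d^2}\sum_{i\ne j}\Big(\frac{\tau_i-\tau_j}{s_i-s_j}\Big)^2\le\frac C{d^4}\sum_{k=1}^d\cot^2\frac{k\pi}{2d}\sum_{j=1}^{2d}[g(\varphi_{j+k})-g(\varphi_j)]^2\le CQ.$$

For $j>1$ we have $\sinh^{-2}(t_j-t_1)\ge4s_1^2/s_j^2\ge p_j$. Therefore

$$\textstyle\sum_j p_j(\tau_j-\tau_1)^2\le q_1\le C\langle q\rangle.$$

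Moreover, by (3.4.6) with $k=1$,

$$\sum_jp_j\frac{s_j^2g'(\varphi_j)^2}{d^2}\le\frac C{d^3}\sum_ll^2b_l^2\le C\sum_{j=1}^{2d}(\beta_{j+1}-\beta_j)^2\le CQ.$$

This proves (3.4.5).

Now put $u_j=s_je^{\tau_j}$. By (2.4), $t_{j+1}-t_j\le\log3$. If $\eta_0$ is small, (3.4.1) therefore gives $|\tau_j|\le\frac12$ and $|\tau_i-\tau_j|\le\frac12|t_i-t_j|$, the latter first for neighbors and then, by summation, for all pairs. As $\tau_m=0$, we have $u\in\mathcal U$.

On the segment from $t$ to $t+\tau$, the second derivatives $\omega''$ in (3.2.2) are at most $C$ times their initial values. Taylor's formula gives

$$\log[|w_j(u)|/(dp_j)]=(T\tau)_j+\rho_j,\qquad0\le\rho_j\le Cq_j.$$

By Lemma 3.3, $(T\tau)_j=\gamma_j-\tau_1+r_j$, and by Lemma 3.2, $\langle T\tau\rangle=0$. Hence $z_j=r_j-\langle r\rangle+\rho_j$. The assertions follow from (3.4.1) and (3.4.5), after decreasing $\eta_0$ if necessary. ∎

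**4. The best points for a given allocation.** For a probability vector $\xi$ with positive entries, define

$$E(\xi)=\sup_{u\in\mathcal U}\frac{d^2}{V(u,\xi)},\qquad D(\xi)=\sum_jp_j\log\frac{p_j}{\xi_j}.$$

THEOREM 4.1. *Let $m\ge2$.*

(i) *The supremum is attained at exactly one $u$. It is the only $u\in\mathcal U$ with $u_m=1$ for which, with some constant $\lambda$,*

$$w_j(u)=\lambda\,\xi_j\int_0^{u_j}\prod_{i<m}(u_i^2-x^2)\,dx,\qquad j=1,\dots,m.\tag{4.1.1}$$

(ii) $E(\xi)\le e^{-D(\xi)}$.

(iii) *If $\gamma_j=\frac12\log[\xi_jp_1/(p_j\xi_1)]$ satisfies $\eta(\gamma)\le\eta_0$, then $E(\xi)\ge e^{-D(\xi)-CQ(\gamma)}$.*

PROOF. (i) Enlarging $u$ by a constant factor decreases $V$, so we may take $u_m=1$. We have $|w_1|\ge1/u_1$, and $|w_j|\ge u_1^{2m}/(u_{j+1}^2-u_j^2)$ for $j<m$. Hence the minimum of $V$ is attained. By Lemma 3.2, $V$ is strictly convex in $t_1,\dots,t_{m-1}$, so the minimum is its only stationary point.

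Given $u$, let $P$ be the odd polynomial of degree at most $d$ with $P(u_j)=w_j/\xi_j$. Differentiating $\sum w_jP(u_j)=P'(0)$ with $P$ held fixed, we get

$$\partial V/\partial u_i=-2w_iP'(u_i).$$

Stationarity thus means that $P'$ is proportional to $\prod_{i<m}(u_i^2-x^2)$, which is (4.1.1).

(ii) The inequality of the means and (3.2.1) give

$$V(u,\xi)=\sum_jp_j\frac{w_j^2}{p_j\xi_j}\ge\prod_j\Big(\frac{w_j^2}{p_j\xi_j}\Big)^{p_j}\ge d^2e^{D(\xi)}.$$

(iii) The points of Lemma 3.4 give $V=d^2e^{D(\xi)}\langle e^{2z}\rangle\le d^2e^{D(\xi)}(1+CQ(\gamma))$. ∎

Moving the points can improve the efficiency by an unbounded factor.

THEOREM 4.2. *Let $\zeta_1\ge\zeta_2\ge\dots>0$ with $\sum\zeta_j=1$, and let $\xi^{(m)}$ be proportional to $[\zeta_1,\dots,\zeta_m]$. Then $\inf_mE(\xi^{(m)})>0$ if and only if*

$$\textstyle\sum_jj^{-2}\log(1/\zeta_j)<\infty.\tag{4.2.1}$$

*At the points $s$, the efficiency is bounded away from zero if and only if $\sum j^{-4}/\zeta_j<\infty$.*

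PROOF. We have $\zeta_j\le\xi_j^{(m)}\le\zeta_j/\zeta_1$. The last assertion follows from (2.3) and (2.4). Since $\sum p_j\log p_j$ is bounded in $m$, the necessity of (4.2.1) follows from (2.4) and Theorem 4.1(ii).

Conversely, put $\lambda_i=(4i+2)^{-1}\log(\zeta_i/\zeta_{i+1})\ge0$. By (4.2.1) and summation by parts, $S=\sum_{i\ge1}\lambda_i$ is finite. Take $u_j=s_j\exp(-\sum_{j\le i<m}\lambda_i)$.

In the product (2.2), the factors with $i>j$ do not increase. For $i<j$, the absolute value of the $i$th factor is multiplied by at most $\exp(-2\sum_{i\le l<j}\lambda_l)$. Hence

$$w_j(u)^2\le d^2p_j^2\exp\Big(2S-\sum_{i<j}(4i+2)\lambda_i\Big)=d^2p_j^2e^{2S}\zeta_j/\zeta_1,$$

and $E(\xi^{(m)})\ge\zeta_1e^{-2S}$. ∎

**5. The least number of observations.** Let $\nu(a)$ be the smallest $n$ attaining the minimum in (1.1). It passes from $n$ to $n+1$ at the logarithmic mean $a=1/\log(1+1/n)$. In particular, $\nu$ is nondecreasing and $|\nu(a)-a|<1$. Put

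$$\sigma=\min(\Lambda^{1/2},\,m^3/\Lambda),\qquad L=\log(2+\sigma).$$

Note that $\sigma\le m$.

THEOREM 5.1. *For all $m\ge1$ and $\Lambda\ge1$,*

$$0\le N_m(\Lambda)-\Lambda-\sum_{j=1}^m\psi(\Lambda p_j)\le CL^2.\tag{5.1.1}$$

PROOF. Write $a_j=\Lambda p_j$. Take $u$ and $n$ from Lemma 3.1 with $N=N_m(\Lambda)$. Theorem 4.1(ii) gives $\Lambda\le\prod(n_j/p_j)^{p_j}$, that is, $\sum a_j\log(n_j/a_j)\ge0$. Therefore

$$\textstyle\sum\psi(a_j)\le\sum(n_j-a_j)\le N-\Lambda,$$

which is the first inequality.

The second inequality is trivial for $m=1$, so let $m\ge2$. We shall round $a_j$ to $\nu_j=\nu(a_j)$, move the points by Lemma 3.4, and finally adjust the number of observations at the first point.

Put $\delta_j=\log(\nu_j/a_j)$. If $\nu_j\ge2$, then $|\delta_j|\le2/\nu_j$. If $\nu_j=1$, then $a_j<2$ and $\delta_j=-\log a_j$. Hence

$$a_j(|\delta_j|+\delta_j^2)\le C\min(1,a_j^{3/4}),\qquad a_j\delta_j^2\le C/\nu_j\le Cj^2/\Lambda,\tag{5.1.2}$$

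and by (2.4),

$$\textstyle\sum a_j|\delta_j|\le C\Lambda^{1/2},\qquad\sum a_j\delta_j^2\le C\sigma.\tag{5.1.3}$$

Divide $\{1,\dots,m-1\}$ into maximal blocks $B$ on which $\nu_j$ has a constant value $\nu_B$. These values are distinct integers, and

$$\textstyle\sum_B1/\nu_B\le CL.\tag{5.1.4}$$

Indeed, the blocks containing some $j\le\Lambda^{1/3}$ contribute at most $C$, by (5.1.2). The other values lie between $C^{-1}\max(1,\Lambda/m^2)$ and $C\Lambda^{1/3}$, and the ratio of these limits is $C\sigma^{2/3}$.

Let $J$ be the set of first indices of the blocks, and let $M\ge2$ be an integer. For $j<m$ define

$$\chi_j=\min(1,\operatorname{dist}(j,J)/M),\qquad\gamma_j=\tfrac12\chi_j\delta_j,$$

and put $\gamma_m=\gamma_{m-1}$. Then $\gamma_1=0$.

Call $j<m$ *near* if $\operatorname{dist}(j,J)\le M$. A block has at most $2M+1$ near indices, and at each of them

$$|\delta_j|\le C\nu_B^{-1}\log M.\tag{5.1.5}$$

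This needs proof only when $\nu_B=1$. Such a block is the last one, and by (2.4) its first index $i$ has $a_i\ge1/9$. Its near indices therefore have $a_j\ge(2M+1)^{-2}/9$, which gives (5.1.5).

For $j\le m-2$,

$$2(\gamma_{j+1}-\gamma_j)=\delta_j(\chi_{j+1}-\chi_j)+\chi_{j+1}(\delta_{j+1}-\delta_j).$$

The first term vanishes unless $j$ is near. By (5.1.5) and $\sum\nu_B^{-2}\le C$, its squares sum to at most $CM^{-1}\log^2M$. The second term vanishes unless $j$ and $j+1$ lie in the same block. In that case it equals $2\chi_{j+1}\log(s_{j+1}/s_j)\le C\min(1/j,1/M)$, so its squares sum to at most $C/M$. We can thus fix $M$, once and for all, so that $\eta(\gamma)\le\eta_0$.

Next we prove

$$\Lambda Q(\gamma)\le CL^2.\tag{5.1.6}$$

For $j<m$ we have $\beta_j=(8\Lambda)^{-1/2}\chi_ja_j^{1/2}\delta_j$, and $\beta_m=s_{m-1}\beta_{m-1}$. Let $\beta^B$ equal $\beta$ on $B$ and its reflected images, and zero elsewhere; here $m$ is adjoined to the last block.

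On $(n-1,n+1)$ the function $a^{1/2}\log(n/a)$ has maximum modulus and total variation at most $Cn^{-1/2}$. On a block, $a_j$ is monotone and $\chi$ has variation at most 2. Thus both $\max|\beta^B|$ and the variation of $\beta^B$ over a period are at most $C(\Lambda\nu_B)^{-1/2}$. It follows that

$$\sum_{j=1}^{2d}(\beta^B_{j+k}-\beta_j^B)^2\le\frac{Ck}{\Lambda\nu_B}.$$

At most two blocks contribute to any one difference $\beta_{j+k}-\beta_j$. By (5.1.4),

$$\Lambda\sum_{j=1}^{2d}(\beta_{j+k}-\beta_j)^2\le CkL.$$

By (5.1.3), the same quantity is at most $C\sigma$. Since $\sum_kk^{-2}\min(kL,\sigma)\le CL^2$, we obtain (5.1.6).

Put $y_j=2\gamma_j-\delta_j$. Then

$$|y_j|\le C,\qquad\Lambda\langle y^2\rangle\le CL,\qquad|\langle\gamma\rangle|\le C\Lambda^{-1/2}.\tag{5.1.7}$$

For $j<m$, we have $|y_j|\le|\delta_j|$, and $y_j=0$ unless $j$ is near; so these indices are covered by (5.1.2), (5.1.4) and (5.1.5). For $j=m$, the ratios $a_{m-1}/a_m$ and $\nu_{m-1}/\nu_m$ lie in $[1,C]$. Hence $y_m=y_{m-1}+\delta_{m-1}-\delta_m$ is bounded, and $a_my_m^2\le C$ by (5.1.2). The last inequality in (5.1.7) follows from (5.1.3).

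Take $u$ and $z$ from Lemma 3.4. Let $K$ be a constant to be chosen; until it is chosen, the constants $C$ do not depend on it. Put

$$\Delta=\Big\lceil KL^2-\sum a_j\delta_j\Big\rceil,\qquad n_1=\nu_1+\Delta,\qquad n_j=\nu_j\quad(j\ge2).$$

If $\Lambda\ge\Lambda_0(K)$, then (5.1.3) gives $|\Delta|\le C\Lambda^{1/2}\le\nu_1/2$. The number $\vartheta=\log(n_1/\nu_1)$ then satisfies $|\vartheta|\le C\Lambda^{-1/2}$ and $a_1\vartheta\ge\Delta-C$. Now

$$\Lambda V(u,n)/d^2=\langle e^Z\rangle,\qquad Z_j=2(\gamma_j-\langle\gamma\rangle+z_j)-\log(n_j/a_j).$$

Here $Z_j=y_j-2\langle\gamma\rangle+2z_j$, with $\vartheta$ subtracted when $j=1$. By Lemma 3.4, (5.1.6) and (5.1.7), we have $|Z_j|\le C$ and $\Lambda\langle Z^2\rangle\le CL^2$. Also

$$\Lambda\langle Z\rangle=2\Lambda\langle z\rangle-\sum a_j\delta_j-a_1\vartheta\le(C-K)L^2.$$

For a sufficiently large absolute constant $K$, it follows that

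$$\langle e^Z\rangle\le1+\langle Z\rangle+C\langle Z^2\rangle\le1.$$

So the precision is at least $\Lambda$, and the number of observations is

$$\sum\nu_j+\Delta\le\Lambda+\sum\psi(a_j)+KL^2+1.$$

Finally, let $\Lambda<\Lambda_0$. Take $u=s$ and $n_j=\lceil a_j\rceil$, which uses at most $\Lambda+m$ observations. We have $0\le\psi\le1$, and $\psi(a)=1-a+a\log a$ for $a\le1$. Thus

$$0\le1-\psi(a)\le C\min(1,a^{3/4}).\tag{5.1.8}$$

This gives $m\le\sum\psi(a_j)+C\Lambda_0^{1/2}$ and completes the proof. ∎

COROLLARY 5.2. *Let $m$ and $\Lambda$ tend to infinity.*

(i) *If $\Lambda/m^2\to0$, then $N_m(\Lambda)=\Lambda+m-(\kappa+o(1))\Lambda^{1/2}$, where*

$$\kappa=\frac{2\sqrt2}\pi\lim_{n\to\infty}\Big[2\sqrt n-\sum_{i=1}^{n-1}\sqrt{\log(1+1/i)}\Big]=1.79\ldots$$

(ii) *If $\Lambda/m^2\to\lambda\in(0,\infty)$, then*

$$\frac{N_m(\Lambda)-\Lambda}m\to\frac2\pi\int_0^{\pi/2}\psi\Big(\frac\lambda{2\sin^2\varphi}\Big)d\varphi.$$

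(iii) *If $\Lambda/m^2\to\infty$ and $\Lambda/m^3\to0$, then $N_m(\Lambda)-\Lambda\sim m^3/(24\Lambda)$.*

PROOF. Put $A=2\Lambda/d^2$. The function $\psi$ is continuous, $\psi(a)\le C/a$, and $\psi'(a)=\log(a/\nu(a))$ away from the jumps of $\nu$. Its variation on $[A,C\Lambda^{1/3}]$ is therefore $O(L)$.

Regard $\sum\psi(a_j)$ as a Riemann sum with mesh $\pi/d$. The terms with $j\le\Lambda^{1/3}+1$ or $j=m$ contribute $O(1)$, as do the corresponding parts of the integral. The remaining error is bounded by the variation of $\psi$. Hence

$$N_m(\Lambda)=\Lambda+\frac d\pi\int_0^{\pi/2}\psi(A/\sin^2\varphi)\,d\varphi+O(L^2).$$

In all three cases $L^2=o(\sigma)$. Assertion (ii) follows at once.

In case (i), substitute $\varphi=A^{1/2}x$. Dominated convergence, justified by (5.1.8), gives the assertion with

$$\kappa=\frac{\sqrt2}\pi\int_0^\infty[1-\psi(x^{-2})]\,dx=\frac{\sqrt2}\pi\int_0^\infty a^{-1/2}\log\frac{\nu(a)}a\,da.$$

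Summing over the jumps of $\nu$ shows that the last integral, taken over $(0,n)$, equals $4\sqrt n-2\sum_{i<n}\sqrt{\log(1+1/i)}$.

In case (iii), $A\to\infty$. As $a\to\infty$ we have $2a\psi(a)=\|a\|^2+o(1)$, where $\|a\|$ is the distance to the nearest integer. The periodic function $\|a\|^2$ has mean $1/12$. By the Riemann–Lebesgue lemma,

$$A\int_0^{\pi/2}\psi(A/\sin^2\varphi)\,d\varphi\to\frac1{24}\int_0^{\pi/2}\sin^2\varphi\,d\varphi=\frac\pi{96}.$$

Since $d/(96A)\sim m^3/(24\Lambda)$, this proves (iii). ∎

REMARK 5.3. Suppose the points are kept at $s$. Precision $\Lambda$ then requires $\sum a_j^2/n_j\le\Lambda$, and therefore

$$N-\Lambda\ge\sum_j\frac{(n_j-a_j)^2}{n_j}\ge\sum_j\psi_0(a_j),\qquad\psi_0(a)=\min_{n=1,2,\dots}\frac{(n-a)^2}n.$$

The preceding computation applies to $\psi_0$, with jumps at $\sqrt{n(n+1)}$ and with $a\psi_0(a)=\|a\|^2+o(1)$. In (iii) it gives 12 in place of 24. In (i) it replaces $\kappa$ by

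$$\frac{4\sqrt2}{3\pi}\lim_{n\to\infty}\Big[2\sqrt n-\sum_{i=1}^{n-1}(i^2+i)^{-1/4}\Big]=1.18\ldots$$

Thus no method of rounding at the points $s$ attains (5.1.1).

EXAMPLE 5.4. Take the equal allocation $\xi_j=1/m$. For $m=2$, condition (4.1.1) reduces to $2u_1^6+3u_1^2=1$. For $m=3$, its numerical solution is $u\approx[0.371,\,0.878,\,1]$, with efficiency about $0.523$. The points $s$ give $0.464$, and the bound of Theorem 4.1(ii) is $0.569$.

As $m\to\infty$, we have $p_j\to8/[\pi^2(2j-1)^2]$. The quantity $mE(\xi)$ lies between $1/\sum p_j^2$ and $\prod p_j^{-p_j}$, whose limits are $3/2$ and approximately $2.43$. So for large $m$, single observations at $m$ points have precision below $2.5$, wherever the points are placed.

REMARK 5.5. We do not claim that $L^2$ is the exact order of the remainder in (5.1.1). Like Theorem 5.1 of F, our theorem concerns only the variance term of the asymptotic mean square error. We have not proved the corresponding result for the criterion that includes the bias term $\prod u_j^4$.
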